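\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Exact Formulations for Sparse PCA:\\ A Tradeoff between Size and Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA (SPCA) asks for the $k\times k$ principal submatrix of an $n\times n$ covariance matrix whose top eigenvalue is largest. Li and Xie gave two exact mixed-integer semidefinite programs (MISDPs) for SPCA and bounded the optimality gap of both continuous relaxations by $\min\{k,n/k\}$, which can be as large as $\sqrt n$. We study how far the gap falls when the formulation is allowed to grow. For every $t\le k$, we give an exact MISDP of size $\exp(O(t\ln^2(en/t)))$ whose gap, on every covariance matrix, is
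\[
O\big(\min\{n/k,\ (k/t)^{1/2},\ (nk/t^2)^{1/6}\}\big)=O\big((n/t)^{2/7}\big).
\]
Thus a gap of $O(\gamma)$, for any $2\le\gamma\le n^{2/7}$, is achieved at size $\exp(O(n\gamma^{-7/2}\ln^2\gamma))$. A deterministic rounding algorithm matches these bounds. We also determine the worst-case gaps of the two formulations of Li and Xie up to a logarithmic factor. They are $\min\{k,n/k\}$ and $\min\{\sqrt k,n/k\}$, so a polynomial-size member of the new family already has a polynomially smaller worst-case gap than either.

\medskip\noindent\emph{Key words:} Sparse PCA, Mixed-Integer Program, Semidefinite Program, Optimality Gap, Moment Relaxation, Subexponential Algorithm
\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be a nonzero positive semidefinite matrix of rank $d$, and let $k\in[n]$. Sparse principal component analysis is the problem
\begin{equation}\label{spca}
\text{(SPCA)}\quad w^*:=\max_{x\in\R^n}\{x^\top Ax:\|x\|_2=1,\ \|x\|_0\le k\}=\max_{|S|=k}\lmax(A_{S,S}).
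\end{equation}
An exact mixed-integer formulation of \eqref{spca} gives an upper bound on $w^*$ once its binary variables are relaxed. The ratio of this bound to $w^*$ is the \emph{optimality gap} of the formulation. This paper asks which gap can be guaranteed for all $A$ by a formulation of a given size.

\subsection{Relevant Literature}
\noindent\textbf{Exact Mixed-Integer Programs:}
Li and Xie \cite{LX} introduced two exact MISDPs, called (I) and (II) below. They proved that both have gap at most $\min\{k,n/k\}$ \cite[Theorems 2 and 5]{LX}, and they expected these bounds not to be tight. Bertsimas, Cory-Wright and Pauphilet \cite{BCP} developed related conic formulations.

\smallskip\noindent\textbf{Convex Relaxations:}
The relaxation of (II) is at least as strong as the basic SDP of d'Aspremont et al.\ \cite{AEJL}; see \cite[Proposition 3]{LX}. Chan, Papailiopoulos and Rubinstein \cite{CPR} constructed instances on which the basic SDP has gap $\exp\exp(\Omega(\sqrt{\ln\ln n}))$. Krauthgamer, Nadler and Vilenchik \cite{KNV} studied its failure in the spiked model. Cifuentes and Li \cite{CL} recently obtained data-dependent gap bounds for another SDP. Higher-degree relaxations have been analyzed for random data \cite{DKNS,DHPT}. For the related $2\to q$ norm, Hopkins and Tiegel \cite{HT} gave worst-case certificates.

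\smallskip\noindent\textbf{Approximation Algorithms:}
To our knowledge, the best published worst-case factor in polynomial time is $\min\{\sqrt k,n/k\}\le n^{1/3}$ \cite{CPR}; see also \cite{DZ}. Local search with $t$ swaps achieves the factor $k/t$ with $n^{O(t)}$ work per iteration \cite[Corollary 2]{LX}. Together these give $\min\{n^{1/3},(n/t)^{1/2}\}$. Ding et al.\ \cite{DKWB} obtained a sharper subexponential tradeoff for the spiked model, but it does not cover arbitrary matrices.

\subsection{Summary of Contributions}
We lift SPCA to the moments of order at most $2\ell$ of the component $x$ and of the indicator of its support. We call the result formulation (III).
\begin{itemize}
\item[(i)] Formulation (III) is exact for every $\ell\ge2$. Our main result, Theorem~\ref{thm:main}, bounds its gap at every level $\ell$, with explicit constants.
\item[(ii)] For $0\le\delta<1$, the gap is $O(n^{2(1-\delta)/7})$ at size $\exp(O(n^\delta\ln^2n))$. The exponent is strictly below the exponent $\min\{1/3,(1-\delta)/2\}$ of the algorithms above. A rounding algorithm attains the same factor.
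\item[(iii)] The bound $\min\{k,n/k\}$ is tight for (I) up to a logarithm. For (II), the correct order is $\min\{\sqrt k,n/k\}$, again up to a logarithm.
\end{itemize}
Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering\small
\caption{Optimality gaps. Here $\widetilde\Theta$ hides a logarithmic factor, $r=\min\{k,d\}$ and $t\in[r]$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
MISDP&Size&Gap for given $k$&Worst case over $k$\\\hline
(I) \cite{LX}&polynomial&$\widetilde\Theta(\min\{k,n/k\})$&$\widetilde\Theta(n^{1/2})$\\\hline
(II) \cite{LX}&polynomial&$\widetilde\Theta(\min\{\sqrt k,n/k\})$&$\widetilde\Theta(n^{1/3})$\\\hline
(III)&$e^{O(t\ln^2(en/t))}$&$O(\min\{n/k,(r/t)^{1/2},(nr/t^2)^{1/6}\})$&$O((n/t)^{2/7})$\\\hline
\end{tabular}
\end{table}

The lifting is the moment hierarchy of Lasserre \cite{Las}, in the form used by Gouveia, Parrilo and Thomas \cite{GPT}. Our contribution is its analysis, which draws on several known ideas. Reweighting a moment functional by squares comes from \cite{BKS14,BKS17}. The induction in Lemma~\ref{lem:tensor} parallels the proof that separable measurements are multiplicative \cite{HM}. Symmetric tensor powers are the source of the gain in the level in \cite{BGGLT} and in the moment order in \cite{LN}. Frobenius norms of contracted tensors are central in \cite{HT}.

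\smallskip\noindent\emph{Organization:}
Section~\ref{sec:form} gives formulation (III) and states its gap, and Section~\ref{sec:proof} proves the gap. Section~\ref{sec:alg} gives the rounding algorithm. Section~\ref{sec:old} treats (I) and (II), and Section~\ref{sec:concl} concludes. Two routine lemmas are proved in the appendix.

\smallskip\noindent\emph{Notation:}
Write $A=C^\top C$, where $C\in\R^{d\times n}$ has columns $c_1,\dots,c_n$, and set $r=\min\{k,d\}$. Let
\[
Z=\Big\{z\in\{0,1\}^n:\sum_iz_i=k\Big\},\quad
\overline Z=\Big\{z\in[0,1]^n:\sum_iz_i=k\Big\},\quad
\Theta(z)=\sum_iz_ic_ic_i^\top .
\]
For a tuple $J=(j_1,\dots,j_p)\in[n]^p$, put $c_J=c_{j_1}\otimes\dots\otimes c_{j_p}$, and define $e_J$ in the same way from the standard basis. For $x\in\R^n$, put $x_J=x_{j_1}\cdots x_{j_p}$. For a set $I\subseteq[n]$, put $x_I=\prod_{i\in I}x_i$. The identity matrix is $\Id$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. The symmetric tensors in $(\R^a)^{\otimes t}$ form a subspace of dimension $\binom{a+t-1}{t}$. We abbreviate
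\[
K_t=\binom{r+t-1}{t},\qquad N_t=\binom{n+t-1}{t}.
\]

\section{Exact MISDP Formulation (III)}\label{sec:form}
In this section, we define the lifted formulation, show that it is exact, and state its optimality gap.

\subsection{Moment Reformulation}
SPCA maximizes $x^\top Ax$ over the set
\[
\cV=\{(x,s)\in\R^n\times Z:\ \|x\|_2=1,\ x_i=s_ix_i\ \ \forall i\in[n]\}.
\]
Let $\cR_j$ be the space of functions on $\cV$ given by polynomials in $(x,s)$ of degree at most $j$. Define
\[
\cL_\ell=\{L:\cR_{2\ell}\to\R\text{ linear}:\ L(1)=1,\ L(f^2)\ge0\ \ \forall f\in\cR_\ell\}.
\]
We apply $L$ to vectors and matrices entrywise. Since $L$ acts on functions, every identity that holds on $\cV$ may be used inside $L$.

The set $\cL_\ell$ has an explicit semidefinite description. Let $\mathbf m$ be the vector of the $\binom{2n+2\ell}{2\ell}$ monomials of degree at most $2\ell$. Draw $s$ uniformly from $Z$, draw $x$ uniformly from the unit sphere on the support of $s$, and let $M=\mathbb E[\mathbf m\mathbf m^\top]$. The entries of $M$ are explicit. Indeed, $\mathbb E[x^\alpha s^\beta]$ vanishes unless $\alpha=2a$ for an integer vector $a$ and the number $h$ of indices with $\alpha_i+\beta_i>0$ is at most $k$. In that case it equals
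\[
\frac{\binom{n-h}{k-h}}{\binom nk}\cdot\frac{\prod_i(2a_i-1)!!}{\prod_{j=0}^{\|a\|_1-1}(k+2j)}.
\]
A polynomial $p^\top\mathbf m$ vanishes on $\cV$ exactly when $Mp=0$. Hence $L$ corresponds to a vector $L(\mathbf m)$ in the range of $M$, and the condition $L(f^2)\ge0$ is one linear matrix inequality in this vector. The size of the description is polynomial in $\binom{2n+2\ell}{2\ell}$.

The following elementary facts are used throughout.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(i)] If $L\in\cL_\ell$ and $f_i,g_i\in\cR_\ell$, then $L(\sum_if_ig_i)^2\le L(\sum_if_i^2)\,L(\sum_ig_i^2)$.
\item[(ii)] If $\mu_0,\dots,\mu_q\ge0$ and $\mu_j^2\le\mu_{j-1}\mu_{j+1}$ for $0<j<q$, then $\mu_1^q\le\mu_0^{q-1}\mu_q$.
\item[(iii)] Let $z\in\overline Z$, let $v$ be a unit top eigenvector of $\Theta(z)$, and let $S$ index the $k$ largest values of $(c_i^\top v)^2$. Then $\lmax(\Theta(z))\le\lmax(A_{S,S})\le w^*$.
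\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\begin{theorem}\label{thm:exact}
For every $\ell\ge2$, SPCA is equivalent to the MISDP
\begin{equation}\label{III}
\text{\rm(III)}\qquad w^*=\max_{z\in Z,\ L\in\cL_\ell}\{L(x^\top Ax):\ L(s_i)=z_i\ \ \forall i\in[n]\}.
\end{equation}
\end{theorem}
\begin{proof}
Evaluation at an optimal point of $\cV$ is feasible and has value $w^*$. Conversely, let $(z,L)$ be feasible and let $S$ be the support of $z$. For $i\notin S$ we have $L(s_i^2)=L(s_i)=0$, so Lemma~\ref{lem:basic}(i) gives $L(x_i^2)=L(s_i\cdot x_i^2)=0$. Thus $X=L(xx^\top)$ is positive semidefinite, has trace one, and vanishes outside $S\times S$. Therefore $L(x^\top Ax)=\tr(AX)\le\lmax(A_{S,S})\le w^*$.
\end{proof}

\subsection{Theoretical Optimality Gap}
Every $L\in\cL_\ell$ satisfies $L(s)\in\overline Z$. The continuous relaxation of \eqref{III} therefore has value
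\[
\overline w_\ell:=\sup_{L\in\cL_\ell}L(x^\top Ax)\ \ge\ w^* .
\]

\begin{theorem}\label{thm:main}
Let $\ell\ge2$ and let $t,q$ be positive integers. Then
\begin{itemize}
\item[(i)] $\overline w_\ell\le(n/k)\,w^*$;
\item[(ii)] $\overline w_\ell\le K_t^{1/(2t)}\,w^*$ if $\ell\ge2t$; and
\item[(iii)] $\overline w_\ell\le\big(K_tN_t^{1+1/q}\big)^{1/(6t)}\,w^*$ if $\ell\ge(2q+1)t$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof}.\end{proof}

Multiplying the bounds removes the dependence on $k$.

\begin{corollary}\label{cor:trade}
Let $t\in[n]$, let $q$ be a positive integer, and let $\ell=(2q+1)t$. Then
\[
\overline w_\ell\le2.1\,(n/t)^{(2+1/q)/7}\,w^* .
\]
For $q=\lceil\ln(en/t)\rceil$, formulation \eqref{III} has size $\exp(O(t\ln^2(en/t)))$ and gap at most $2.4\,(n/t)^{2/7}$. If also $t\le r$, its gap is at most
\[
\min\big\{n/k,\ 2.4\,(r/t)^{1/2},\ 2.8\,(nr/t^2)^{1/6}\big\}.
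\]
\end{corollary}
\begin{proof}
Put $\gamma=\overline w_\ell/w^*$. If $t>r$, then $K_t\le4^t$, and Part (ii) of Theorem~\ref{thm:main} gives $\gamma\le2$. If $t\le r$, then $K_t^{1/t}\le2er/t$ and $N_t^{1/t}\le2en/t$. The three parts then give
\[
\gamma\le n/k\le n/r,\qquad\gamma^2\le2er/t,\qquad\gamma^6\le(2e)^3(r/t)(n/t)^{1+1/q}.
\]
The product of the first and third bounds is $\gamma^7\le(2e)^3(n/t)^{2+1/q}$. For $q=\lceil\ln(en/t)\rceil$ we have $(n/t)^{1/q}\le e$. The constants follow from $(2e)^{3/7}<2.1$, $(8e^4)^{1/7}<2.4$, $(2e)^{1/2}<2.4$ and $(8e^4)^{1/6}<2.8$. The size follows from $\ln\binom{2n+2\ell}{2\ell}\le2\ell\ln(e(1+n/\ell))$.
\end{proof}

Three special cases are worth recording.
\begin{itemize}
\item[(i)] At the lowest level $\ell=2$, the gap is at most $\min\{\sqrt k,\sqrt d,n/k\}$.
\item[(ii)] With $t=1$ and fixed $q$, the size is polynomial and the gap is $O(n^{2/7+1/(7q)})$. For $\ell=9$ this is $O(n^{9/28})$, and $9/28<1/3$.
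\item[(iii)] For $2\le\gamma\le n^{2/7}$, the choice $t=\lceil n\gamma^{-7/2}\rceil$ gives gap at most $2.4\gamma$ at size $\exp(O(n\gamma^{-7/2}\ln^2\gamma))$.
\end{itemize}

\section{Analysis of the Continuous Relaxation}\label{sec:proof}
This section proves Theorem~\ref{thm:main}. We first show that all tensor powers of $\Theta(s)$ have small image under $L$. We then bound the objective by Frobenius norms that these tensor powers control. The gain in $t$ comes from counting symmetric tensors and monomials.

Fix $L\in\cL_\ell$ and an integer $t\ge1$ with $2t\le\ell$. Write
\[
u=Cx,\qquad\Theta=\Theta(s),\qquad\lambda=L(x^\top Ax)=L(\|u\|_2^2).
\]
For every $p$, the following identities hold on $\cV$, with sums over $J\in[n]^p$:
\begin{equation}\label{ident}
s_J^2=s_J,\qquad\sum_Jx_J^2=1,\qquad u^{\otimes p}=\sum_Jx_Js_Jc_J,\qquad\Theta^{\otimes p}=\sum_Js_Jc_Jc_J^\top .
\end{equation}

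\subsection{Fractional Supports and Tensor Powers}\label{sec:frac}
Let $\cH\subseteq\cR_t$ be the span of $\{s_J:J\in[n]^t\}$. There are $N_t$ monomials of degree $t$ in $s$, so $\dim\cH\le N_t$. Choose a maximal family $\phi_1,\dots,\phi_m\in\cH$ that is orthonormal for the positive semidefinite form $(f,g)\mapsto L(fg)$. Then $m\le N_t$. For $h\in\cH$, maximality implies that $h_0=h-\sum_aL(h\phi_a)\phi_a$ satisfies $L(h_0^2)=0$. By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{expand}
L(hg)=\sum_{a\in[m]}L(h\phi_a)\,L(\phi_ag)\qquad\forall h\in\cH,\ g\in\cR_\ell .
\end{equation}

Let $\cF=\{1,\phi_1,\dots,\phi_m\}$, with formal degrees $\deg1=0$ and $\deg\phi_a=t$. Every $f\in\cF$ has $L(f^2)=1$. Call a pair $(f,I)$, with $f\in\cF$ and $I\subseteq[n]$, \emph{admissible} if $\deg f+|I|\le\ell-1$. For such a pair, $f^2s_Is_j$ and $f^2s_I(1-s_j)$ are the squares of $fs_Is_j$ and $fs_I(1-s_j)$, which lie in $\cR_\ell$. Hence
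\begin{equation}\label{marg}
0\le L(f^2s_Is_j)\le L(f^2s_I),\qquad\sum_{j\in[n]}L(f^2s_Is_j)=k\,L(f^2s_I).
\end{equation}
If $L(f^2s_I)>0$, we obtain a \emph{fractional support}
\[
z^{f,I}:=L(f^2s_I\,s)/L(f^2s_I)\in\overline Z .
\]
Let $\rho$ be the largest value of $\lmax(\Theta(z^{f,I}))$ over all fractional supports. Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{rho}
\rho\le w^* .
\end{equation}

\begin{lemma}\label{lem:tensor}
If $f\in\cF$, $p\ge1$ and $\deg f+|I|+p\le\ell$, then
\[
L(f^2s_I\,\Theta^{\otimes p})\preceq\rho^p\,L(f^2s_I)\,\Id .
\]
\end{lemma}
\begin{proof}
Let $p=1$. If $L(f^2s_I)>0$, the claim is the definition of $\rho$. Otherwise both sides vanish by \eqref{marg}.

Let $p>1$. For $J\in[n]^{p-1}$ we have $s_Is_J=s_{I'}$, where $I'$ is the union of $I$ and the entries of $J$. The pair $(f,I')$ is admissible. The case $p=1$ therefore gives
\begin{align*}
L(f^2s_I\Theta^{\otimes p})&=\sum_{J\in[n]^{p-1}}c_Jc_J^\top\otimes L(f^2s_Is_J\Theta)\\
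&\preceq\rho\sum_{J\in[n]^{p-1}}L(f^2s_Is_J)\,c_Jc_J^\top\otimes\Id
=\rho\,L(f^2s_I\Theta^{\otimes(p-1)})\otimes\Id .
\end{align*}
Induction on $p$ finishes the proof.
\end{proof}

For a symmetric matrix $W$ acting on $(\R^d)^{\otimes p}$, define the function
\[
E_p(W)=\sum_{J,J'\in[n]^p}s_Js_{J'}\,(c_J^\top Wc_{J'})^2 .
\]
Let $P$ be the orthogonal projector onto the symmetric tensors in $(\R^d)^{\otimes t}$.

\begin{lemma}\label{lem:frob}
Let $f,g\in\cF$ and $p\ge1$ satisfy $\max\{\deg f,\deg g\}+2p\le\ell$, and let $W$ be symmetric. Then
\begin{itemize}
\item[(i)] $L(g^2E_p(W))\le\rho^{2p}\|W\|_F^2$;
\item[(ii)] $\langle W,L(fg\,(uu^\top)^{\otimes p})\rangle\le L(g^2E_p(W))^{1/2}$;
\item[(iii)] $\|L(fg\,(uu^\top)^{\otimes p})\|_F\le\rho^p$; and
\item[(iv)] $L(E_t(P))\le K_t\,\rho^{2t}$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Part (i).} View $W$ as a vector $w\in(\R^d)^{\otimes2p}$. Then $E_p(W)=w^\top\Theta^{\otimes2p}w$. Apply Lemma~\ref{lem:tensor} with $I=\emptyset$.

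\textbf{Part (ii).} By \eqref{ident}, the left side equals
\[
L\Big(\sum_{J,J'}\big(f\,x_Jx_{J'}\big)\big(g\,s_Js_{J'}\,c_J^\top Wc_{J'}\big)\Big).
\]
Both factors lie in $\cR_\ell$. Their squares sum to $f^2$ and $g^2E_p(W)$, respectively. Apply Lemma~\ref{lem:basic}(i) and $L(f^2)=1$.

\textbf{Part (iii).} Take $W=L(fg\,(uu^\top)^{\otimes p})$ in Parts (i) and (ii).

\textbf{Part (iv).} Put $b_J=Pc_J$ and $\sigma=\sum_{J\in[n]^t}L(s_J)\|b_J\|_2^2$. Since $2t\le\ell$, Lemma~\ref{lem:tensor} gives
\[
L(E_t(P))=\sum_Jb_J^\top L(s_J\Theta^{\otimes t})\,b_J\le\rho^t\sigma .
\]
It remains to bound $\sigma$ in terms of $d$ and in terms of $k$. First, Lemma~\ref{lem:tensor} gives
\[
\sigma=\tr\big(P\,L(\Theta^{\otimes t})\big)\le\rho^t\tr P=\rho^t\binom{d+t-1}{t}.
\]
Second, suppose that $L(s_J)>0$, and let $I$ be the set of entries of $J$. The fractional support $z^{1,I}$ equals one on $I$, so $\sum_{i\in I}c_ic_i^\top\preceq\rho\,\Id$. Thus the columns of $C$ indexed by $I$ form a matrix of operator norm at most $\sqrt\rho$. Let $Q$ be the projector onto the symmetric tensors in $(\R^n)^{\otimes t}$. We have $b_J=C^{\otimes t}Qe_J$, and $Qe_J$ is supported on $I^t$. Hence $\|b_J\|_2^2\le\rho^t\,e_J^\top Qe_J$, and
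\[
\sigma\le\rho^t\,L\big(\tr(Q\Diag(s)^{\otimes t})\big)=\rho^t\binom{k+t-1}{t}.
\]
The equality holds because, for each $s\in Z$, the trace is the dimension of the symmetric tensors over the $k$ selected coordinates.
\end{proof}

\subsection{A Bound in Terms of Sparsity and Rank}
Put $U=u^{\otimes t}$. For $0<j<t$, apply Lemma~\ref{lem:basic}(i) to the entries of $u^{\otimes(j-1)}$ and $\|u\|_2^2\,u^{\otimes(j-1)}$. This shows that the numbers $L(\|u\|_2^{2j})$ satisfy the hypothesis of Lemma~\ref{lem:basic}(ii). Therefore
\begin{equation}\label{jensen}
\lambda^t\le L(\|U\|_2^2).
\end{equation}

\begin{proposition}\label{prop:sqrt}
If $\ell\ge2t$, then $\lambda\le K_t^{1/(2t)}\rho$.
\end{proposition}
\begin{proof}
Since $PU=U$, we have $L(\|U\|_2^2)=\langle P,L(UU^\top)\rangle$. By Parts (ii) and (iv) of Lemma~\ref{lem:frob} with $f=g=1$, this is at most $K_t^{1/2}\rho^t$. Now use \eqref{jensen}.
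\end{proof}

\subsection{A Bound in Terms of the Number of Features}
The next bound also uses the fact that every entry of $\Theta^{\otimes t}$ lies in the space $\cH$, whose dimension is at most $N_t$.

\begin{proposition}\label{prop:sixth}
If $q\ge1$ and $\ell\ge(2q+1)t$, then $\lambda\le\big(K_tN_t^{1+1/q}\big)^{1/(6t)}\rho$.
\end{proposition}
\begin{proof}
Put $\Xi=P\Theta^{\otimes t}P=\sum_{J\in[n]^t}s_Jb_Jb_J^\top$, where $b_J=Pc_J$. We bound $L(\|\Xi U\|_2^2)$ from below in Step 1 and from above in Steps 2--4.

\smallskip\noindent\textbf{Step 1.} Let
\[
\nu_1=L(\|U\|_2^2),\qquad\nu_2=L(U^\top\Xi U),\qquad\nu_3=L(\|\Xi U\|_2^2).
\]
By \eqref{ident} and $PU=U$,
\[
\|U\|_2^2=\sum_Jx_J\,(s_Jc_J^\top U),\qquad U^\top\Xi U=\sum_J(s_Jc_J^\top U)^2 .
\]
Lemma~\ref{lem:basic}(i) gives $\nu_1^2\le\nu_2$. Applied to $U$ and $\Xi U$, whose entries lie in $\cR_{2t}$, it also gives $\nu_2^2\le\nu_1\nu_3$. Hence $\nu_1^3\le\nu_3$, and \eqref{jensen} yields
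\begin{equation}\label{step1}
\lambda^{3t}\le\nu_3 .
\end{equation}

\smallskip\noindent\textbf{Step 2.} The entries of $\Xi$ lie in $\cH$. Define the constant symmetric matrices $T_a=L(\phi_a\Xi)$. Apply \eqref{expand} to each factor $\Xi$ in turn. This is allowed because the remaining factors have total degree at most $3t\le\ell$. We obtain
\[
L(\Xi^2)=\sum_aT_a^2,\qquad
\nu_3=L(U^\top\Xi\,\Xi\,U)=\sum_{a,b}\big\langle T_aT_b,\ L(\phi_a\phi_bUU^\top)\big\rangle .
\]
Moreover, $\sum_{a,b}\|T_aT_b\|_F^2=\sum_{a,b}\tr(T_a^2T_b^2)=\|L(\Xi^2)\|_F^2$. For $0\le j\le q$, define
\[
\mu_j=\sum_{a,b\in[m]}\big\|L\big(\phi_a\phi_b\,(UU^\top)^{\otimes j}\big)\big\|_F^2 .
\]
The ordinary Cauchy--Schwarz inequality gives
\begin{equation}\label{step2}
\nu_3\le\|L(\Xi^2)\|_F\ \mu_1^{1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 3.} For every symmetric $W$, Lemma~\ref{lem:basic}(i) and Parts (i) and (iv) of Lemma~\ref{lem:frob} give
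\begin{align*}
\langle W,L(\Xi^2)\rangle&=L\Big(\sum_{J,J'}s_Js_{J'}\,(b_J^\top b_{J'})\,(b_J^\top Wb_{J'})\Big)\\
&\le L(E_t(P))^{1/2}\,L(E_t(PWP))^{1/2}\le K_t^{1/2}\rho^{2t}\,\|W\|_F .
\end{align*}
Taking $W=L(\Xi^2)$, we get
\begin{equation}\label{step3}
\|L(\Xi^2)\|_F\le K_t^{1/2}\rho^{2t}.
\end{equation}

\smallskip\noindent\textbf{Step 4.} Bounding each term of $\mu_1$ separately would give only $m^2\rho^{2t}$. We save almost a factor $m$ by interpolating between $\mu_0$ and $\mu_q$. Orthonormality gives $\mu_0=m$. Since $t+2tq\le\ell$, Lemma~\ref{lem:frob}(iii) with $p=tq$ gives $\mu_q\le m^2\rho^{2tq}$.

Take a second copy $(x',s')$ of the variables, and mark functions of it with a prime. Put
\[
\kappa=\sum_a\phi_a\phi_a',\qquad\omega=U^\top U' .
\]
Expanding the Frobenius norms shows that $\mu_j=(L\otimes L)(\kappa^2\omega^{2j})$. The bilinear form $(F,G)\mapsto(L\otimes L)(FG)$ on $\cR_\ell\otimes\cR_\ell$ is the tensor square of a positive semidefinite form, so it is positive semidefinite. For $j\le q$ we have $\kappa\omega^j\in\cR_\ell\otimes\cR_\ell$, because $(q+1)t\le\ell$. Cauchy--Schwarz for $\kappa\omega^{j-1}$ and $\kappa\omega^{j+1}$ now gives $\mu_j^2\le\mu_{j-1}\mu_{j+1}$ for $0<j<q$. By Lemma~\ref{lem:basic}(ii),
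\begin{equation}\label{step4}
\mu_1\le m^{1-1/q}\big(m^2\rho^{2tq}\big)^{1/q}\le N_t^{1+1/q}\rho^{2t}.
\end{equation}
Combining \eqref{step1}--\eqref{step4} yields $\lambda^{3t}\le\big(K_tN_t^{1+1/q}\big)^{1/2}\rho^{3t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (ii) and (iii) follow from Propositions~\ref{prop:sqrt} and~\ref{prop:sixth} together with \eqref{rho}. Part (i) is the eigenvalue bound of \cite{CPR,LX}. To see it, let $z^0=(k/n,\dots,k/n)\in\overline Z$. The matrix $L(xx^\top)$ is positive semidefinite with trace one, so
\begin{equation}\label{spectral}
\lambda\le\lmax(A)=\frac nk\,\lmax(\Theta(z^0))\le\frac nk\,w^* .\qedhere
\end{equation}
\end{proof}

\section{Approximation Algorithm}\label{sec:alg}
The proofs above compare $\lambda$ with finitely many explicit points of $\overline Z$. Rounding each of these points gives an algorithm.

\medskip\noindent\textbf{Algorithm 1} (Rounding for formulation (III)).
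\begin{enumerate}
\item \textbf{Input:} $A=C^\top C$, integers $k$, $\ell$ and $t\le\ell/2$, and a functional $L\in\cL_\ell$.
\item Compute $\phi_1,\dots,\phi_m$ by orthonormalizing the monomials of degree $t$ in $s$.
\item List $z^0$ and all fractional supports $z^{f,I}$ of Section~\ref{sec:frac}.
\item For each listed $z$, compute a top eigenvector $v$ of $\Theta(z)$. Let $S(z)$ index the $k$ largest values of $(c_i^\top v)^2$.
\item \textbf{Output:} the set $\widehat S$ among the $S(z)$ that maximizes $\lmax(A_{\widehat S,\widehat S})$.
\end{enumerate}

\begin{theorem}\label{thm:round}
Let $\Gamma$ be the smallest of the factors in Theorem~\ref{thm:main} that apply to $\ell$ and $t$. The output of Algorithm 1 satisfies
\[
\lmax(A_{\widehat S,\widehat S})\ge L(x^\top Ax)/\Gamma .
\]
The number of arithmetic operations and eigenvector computations is polynomial in $\binom{2n+2\ell}{2\ell}$.
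\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(iii), the output has value at least $\max\{\rho,\lmax(\Theta(z^0))\}$. Apply Propositions~\ref{prop:sqrt} and~\ref{prop:sixth} and inequality \eqref{spectral}. The list has at most $1+(N_t+1)\binom{n+\ell}{\ell}$ members.
\end{proof}

The theorem holds for every feasible $L$, so the relaxation need only be solved to within a constant factor. With Corollary~\ref{cor:trade}, one SDP of size $\exp(O(t\ln^2(en/t)))$ yields a feasible solution and an upper bound that differ by a factor $O((n/t)^{2/7})$.

\section{Optimality Gaps of MISDP Formulations (I) and (II)}\label{sec:old}
In this section, we show that no sharper analysis of the earlier formulations can reach the bounds above. Their continuous relaxations \cite{LX} are
\begin{align*}
\overline w_{\rm I}&=\max_{z\in\overline Z,\ X,W_i}\Big\{\sum_ic_i^\top W_ic_i:\ \tr X=1,\ X\succeq W_i\succeq0,\ \tr W_i=z_i\ \ \forall i\Big\},\\
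\overline w_{\rm II}&=\max_{z\in\overline Z,\ X\succeq0}\Big\{\tr(AX):\ \tr X=1,\ \sum_jX_{ij}^2\le X_{ii}z_i,\ \Big(\sum_j|X_{ij}|\Big)^2\le kX_{ii}z_i\ \ \forall i\Big\}.
\end{align*}
The matrix variables are $d\times d$ in (I) and $n\times n$ in (II). The lower bounds use a standard property of random sign matrices.

\begin{lemma}\label{lem:random}
For all positive integers $D$ and $k\le n$, there is a Gram matrix $A$ of $n$ unit vectors in $\R^D$ such that
\[
w^*\le35\Big(1+\frac{k\ln(en/k)}{D}\Big),\qquad\lmax(A)\le35\Big(1+\frac nD\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:random}.\end{proof}

\begin{theorem}\label{thm:old}
Let $2\le k\le n$ and $\gamma=\min\{\sqrt k,n/k\}$.
\begin{itemize}
\item[(i)] Some instance has $\overline w_{\rm I}\ge\frac1{140}\min\big\{k,\frac{n}{k\ln(en/k)}\big\}\,w^*$.
\item[(ii)] Every instance has $\overline w_{\rm II}\le\min\{\sqrt{2k},n/k\}\,w^*$.
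\item[(iii)] Some instance has $\overline w_{\rm II}\ge\frac{\gamma}{2380\ln(e\gamma)}\,w^*$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Part (i).} Take $A$ from Lemma~\ref{lem:random} with $D=\lceil n/k\rceil\le2n/k$. Then $d\le D$ and $\|c_i\|_2=1$. Set $X=\Id/d$ and $z_i=k/n$. If $k/n\le1/d$, let $W_i=(k/n)c_ic_i^\top$. Otherwise let
\[
W_i=c_ic_i^\top/d+\beta(\Id-c_ic_i^\top),
\]
with $\beta\in[0,1/d]$ chosen so that $\tr W_i=k/n$. In both cases the point is feasible and $c_i^\top W_ic_i\ge1/D$. Hence $\overline w_{\rm I}\ge n/D\ge k/2$. On the other hand, $w^*\le70\max\{1,k^2\ln(en/k)/n\}$.

\textbf{Part (ii).} The bound $n/k$ follows as in \eqref{spectral}. For the other bound, fix a feasible $(z,X)$ and a row $i$. Let $S$ index the $k$ largest values of $|A_{ij}|$, and let $\theta$ be the smallest of these $k$ values. Put $a^2=\sum_{j\in S}(|A_{ij}|-\theta)^2$ with $a\ge0$. Then
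\[
a^2+k\theta^2\le\sum_{j\in S}(c_i^\top c_j)^2\le w^*\|c_i\|_2^2\le(w^*)^2 .
\]
The two constraints on row $i$ give
\[
\sum_jA_{ij}X_{ij}\le a\Big(\sum_jX_{ij}^2\Big)^{1/2}+\theta\sum_j|X_{ij}|
\le(a+\theta\sqrt k)\sqrt{X_{ii}z_i}\le\sqrt2\,w^*\sqrt{X_{ii}z_i}.
\]
Sum over $i$ and use $\sum_i\sqrt{X_{ii}z_i}\le\sqrt k$.

\textbf{Part (iii).} Let $n'=\min\{n,\lfloor k^{3/2}\rfloor\}$, so that $n'\ge k$ and $\gamma/2\le n'/k\le\gamma$. Take an $n'\times n'$ matrix $A$ from Lemma~\ref{lem:random} with $D=k$. The other $n-n'$ features, and all their variables, are set to zero. We have $w^*\le70\ln(e\gamma)$. Also,
\[
\sum_jA_{ij}^2\le\lmax(A)A_{ii}\le70n'/k,\qquad\text{so}\qquad\sum_j|A_{ij}|\le n'\sqrt{70/k}\le\sqrt{70}\,k .
\]
Following the idea in \cite{KNV}, we build the feasible point from $A$ itself:
\[
X=\frac{A+16\,\Id}{17n'},\qquad z_i=\frac k{n'}\quad\forall i\in[n'].
\]
Then $X\succeq0$, $X_{ii}=1/n'$ and $X_{ii}z_i=k/(n')^2$. Since $|n'X_{ij}|\le1$ and $k\ge2$,
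\[
\sum_j(n'X_{ij})^2\le\sum_j|n'X_{ij}|\le1+\frac{\sqrt{70}}{17}\,k\le k .
\]
This verifies both row constraints. Finally, $A$ has trace $n'$ and rank at most $k$, so $\tr(A^2)\ge(n')^2/k$. Therefore $\tr(AX)\ge n'/(17k)\ge\gamma/34$.
\end{proof}

Choosing $k$ of order $\sqrt{n/\ln n}$ and $n^{2/3}$, respectively, gives gaps $\Omega(\sqrt{n/\ln n})$ for (I) and $\Omega(n^{1/3}/\ln n)$ for (II). The second bound also applies to the weaker basic SDP of \cite{AEJL}. Both exceed the gap $O(n^{9/28})$ of (III) at $\ell=9$ by a polynomial factor.

\section{Conclusion}\label{sec:concl}
Formulation (III) trades size for optimality gap at the rate $(n/t)^{2/7}$ on every covariance matrix, and the gaps of (I) and (II) are now known up to a logarithm. We have not proved a matching lower bound for (III), and we do not claim that the exponent $2/7$ is optimal. The average-case evidence of \cite{DKWB} suggests that $(k/t)^{1/2}$ is the right order for $k\le\sqrt{nt}$, which would rule out any exponent below $1/4$. Determining the exact tradeoff for growing $t$ remains open. The formulations are large, and it would be useful to find smaller ones that keep the inequalities of Lemma~\ref{lem:frob}.

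\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\textbf{Part (i).} The form $((f_i),(g_i))\mapsto\sum_iL(f_ig_i)$ is symmetric and positive semidefinite. The claim is the Cauchy--Schwarz inequality for this form.

\textbf{Part (ii).} The claim is trivial if $q=1$ or $\mu_1=0$. Otherwise the hypothesis forces every $\mu_j$ to be positive, and the ratios $\mu_{j+1}/\mu_j$ are nondecreasing. Hence $\mu_q/\mu_0\ge(\mu_1/\mu_0)^q$.

\textbf{Part (iii).} Since $z\in\overline Z$,
\[
\lmax(\Theta(z))=\sum_iz_i(c_i^\top v)^2\le\sum_{i\in S}(c_i^\top v)^2\le\lmax\Big(\sum_{i\in S}c_ic_i^\top\Big).
\]
The last matrix has the same nonzero eigenvalues as $A_{S,S}$.\qed

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}
Let $G\in\R^{D\times n}$ have independent entries, uniform on $\{\pm D^{-1/2}\}$, and put $A=G^\top G$. Let $G_S$ consist of the columns indexed by $S$. For fixed unit vectors $y$ and $x$, Hoeffding's inequality gives $\Pr(|y^\top G_Sx|>a)\le2e^{-Da^2/2}$.

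The unit sphere of $\R^j$ has a $1/4$-net with at most $9^j$ points. The operator norm of a matrix is at most twice the maximum of its bilinear form over two such nets \cite[Sections 4.2 and 4.4]{Ver}. For $h\in\{k,n\}$, set
\[
a_h^2=\frac2D\big[(D+h)\ln9+h\ln(en/h)+\ln8\big].
\]
There are at most $(en/h)^h$ sets of size $h$. By a union bound, with probability at least $3/4$, all of them satisfy
\[
\lmax(A_{S,S})\le4a_h^2\le35\Big(1+\frac{h\ln(en/h)}D\Big).
\]
Here we used $8\ln72<35$ and $8(1+\ln9)<35$. The bounds for $h=k$ and $h=n$ hold together with probability at least $1/2$.\qed

\end{document}
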